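\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\btr}{\hat\beta_{\rm tr}}

\begin{document}

\title{\bf Minimax Rates in Panels with Weak Factors\\ and Weakly Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the slope on a single non-random regressor in an $N\times T$ panel, $N\ge T$, with a
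fixed bound $R$ on the number of interactive fixed effects and no condition on their strength.
Armstrong, Weidner and Zeleneev (2025) estimate this slope with error of order $1/T$. For
high-rank regressors with spectral norm of order $\sqrt N$, we show that the best error
attainable under the assumptions of their rate theorem is of order $\min\{1/T,1/\sqrt N\}$.
Their rate is therefore optimal exactly when $N=O(T^2)$. If the errors also have summable
cumulants up to an even order $m\le 2R+2$, the best error is of order
$\min\{1/T,\,T^{1/m}/\sqrt{NT}\}$. The lower bound holds even if all joint moments of the errors
up to order $m$ are those of independent standard normals. With $4R+2$ such moments,
$\sqrt{NT}$-consistency becomes possible. When $N/T\to\infty$, we also halve their bound on the
bias. For orthonormal designs with $N=o(T^2)$, the new constant cannot be reduced.
\end{abstract}

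\section{Introduction}

Suppose that two observed $N\times T$ matrices $Y$ and $X$ are related by
\begin{align}\label{model}
  Y=X\beta+\Gamma+U,\qquad \rank(\Gamma)\le R .
\end{align}
The goal is to learn the scalar $\beta$. The matrix $\Gamma$ collects the interactive fixed
effects and is unrestricted apart from its rank, so the factors may be strong, weak or absent.
The matrix $U$ collects the idiosyncratic errors. Transposing if necessary, we take $N\ge T$.

Armstrong, Weidner and Zeleneev (2025; henceforth AWZ) construct a debiased estimator whose error
is $O_P(1/T)$ uniformly in $\Gamma$, together with a bias-aware confidence interval (CI). Their
rate theorem asks little of $U$. Its linear functionals must be of the same order as under
independence, and its leading singular values must be of order $\sqrt N$ and close to each other.
When $N/T\to\infty$, the rate falls short of the parametric rate $1/\sqrt{NT}$, which Zhu (2019)
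attains with i.i.d.\ normal errors. This leaves open whether the loss comes from the method or
from the generality of the assumptions.

We answer this question, and we also determine how much stronger moment restrictions on the
dependence can help. For even $m\ge2$, let
\begin{align}\label{rate}
  r_m=\min\left\{\frac1T,\ \frac{T^{1/m}}{\sqrt{NT}}\right\}.
\end{align}
Throughout, $R$ is fixed and $X$ is a non-random high-rank regressor. The lower bounds also
require the spectral norm of $X$ to be $O(\sqrt N)$. There are four findings.

First, under the assumptions of AWZ's rate theorem, the minimax rate is
$r_2=\min\{1/T,1/\sqrt N\}$. Their estimator is thus rate optimal whenever $N=O(T^2)$. Beyond
that range a simple estimator, based on a trimmed sum of eigenvalues, improves on $1/T$.

Second, if the errors also have summable cumulants up to order $m\le 2R+2$, the minimax rate is
$r_m$. It remains $r_m$ if we know that every joint moment of the errors up to order $m$ is
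\emph{exactly} that of i.i.d.\ standard normals. Hence no condition on these moments that admits
i.i.d.\ normal errors can deliver $\sqrt{NT}$-consistency when $N/T\to\infty$. One factor is
enough to defeat all fourth-order conditions, and three factors defeat all eighth-order
conditions.

Third, some restriction linking $m$ to $R$ is needed for this conclusion. If the errors have
standard normal moments up to order $4R+2$, the parametric rate is attainable. With one factor,
this settles the problem for every even number $m$ of normal moments:
\begin{center}
\begin{tabular}{c|ccc}
 $R=1$ & $m=2$ & $m=4$ & $m\ge 6$\\ \hline
 \rule{0pt}{13pt}minimax rate & $\min\{T^{-1},N^{-1/2}\}$ & $\min\{T^{-1},N^{-1/2}T^{-1/4}\}$
 & $(NT)^{-1/2}$
\end{tabular}
\end{center}
For $R\ge2$, we leave the range $2R+2<m<4R+2$ open.

Fourth, AWZ's allowance for bias is proportional to $2R$ times the spectral norm of $U$. When
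$N/T\to\infty$, we give a feasible CI in which $R$ replaces $2R$. If $X'X=NI_T$ and $N=o(T^2)$,
no procedure can guarantee a smaller multiplier.

The lower bounds rest on the observation that a randomly oriented low-rank matrix can have a mean
of full rank, proportional to $X$. The same matrix can then be read as a fixed effect, or as a
change in $\beta$ plus a mean-zero error. The main work is to give that error exactly normal
moments and a regular spectral edge. The errors we construct are not mutually independent, so the
lower bounds do not apply under AWZ's Assumption~4, which they add to obtain a central limit
theorem.

\bigskip
\noindent{\bf Related literature}

\noindent
Large-panel theory for \eqref{model} goes back to Pesaran (2006) and Bai (2009), who work with
strong factors. Without strong factors, Moon and Weidner (2015) bound the error of least squares
by $O_P(1/\sqrt T)$. Chetverikov and Manresa (2022) reach $1/T$ by placing a factor structure on
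the regressors. The closest lower bounds are those of Zhu (2019). They concern i.i.d.\ normal
errors, for which weak factors cost efficiency but leave the rate unchanged. Freeman (2026) shows
that AWZ's CI has no power against $1/\sqrt{NT}$ alternatives when $N$ and $T$ grow at different
polynomial rates. He extends such conclusions to all valid CIs under a high-level assumption that
nearly indistinguishable pairs of models exist. We construct such pairs and find the order of
their largest separation.

Several of our tools are borrowed. Moment matching is a familiar route to minimax lower bounds
(Lepski, Nemirovski and Spokoiny, 1999). That limited independence gives only weak spectral
control is known from the study of pseudorandom graphs (Alon and Nussboim, 2008; Doron, Murtagh,
Vadhan and Zuckerman, 2020). Onatski, Moreira and Hallin (2013) use linear spectral statistics to
detect weak low-rank signals. Our trace bound adapts the argument behind the operator Khintchine
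inequality of Buchholz (2001), and the proof of Theorem~\ref{thm:parametric} uses the
moment-preserving property of Krylov subspaces (Golub and Meurant, 2010).

\bigskip
Section~\ref{sec:construction} gives the assumptions, a simple example and the estimator.
Section~\ref{sec:results} states the results. All proofs are in the appendix.

\section{Construction of confounded models and of a trimmed estimator}\label{sec:construction}

\subsection{Setup}

We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values and
$\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a symmetric matrix. The spectral,
Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. Also,
$\langle A,B\rangle_F=\tr(A'B)$ and $\sym(A)=(A+A')/2$.

Limits are taken as $T\to\infty$, with $N=N_T\ge T$ and $R\ge1$ fixed. We treat $X$ and $\Gamma$
as non-random. If they are random, the assumptions are to be read conditionally on them. The law
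of $U$ belongs to a class $\mathcal U=\mathcal U_T$. Suprema of probabilities, and the symbols
$O_P$ and $o_P$, are uniform over $\beta\in\mathbb R$, over $\Gamma$ of rank at most $R$, and over
$\mathcal U$. A CI is \emph{valid} if the lower limit of its smallest coverage probability is at
least $1-\alpha$.

\begin{assumption}[Regressor]\label{ass:X}
For a constant $L\ge1$,
\begin{enumerate}[(i)]
\item $\|X\|_F\le L\sqrt{NT}$ and $\|X\|_*\ge T\sqrt N/L$;
\item $s_1(X)\le L\sqrt N$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Errors]\label{ass:U}\mbox{}
\begin{enumerate}[(i)]
\item $s_1(U)/\sqrt N$ and its reciprocal are $O_P(1)$;
\item $\langle A,U\rangle_F=O_P(1)$, uniformly over non-random $A$ with $\|A\|_F=1$;
\item $s_j(U)/s_1(U)=1+o_P(1)$ for every fixed $j$.
\end{enumerate}
\end{assumption}

These are fixed-design versions of the hypotheses of AWZ's Theorem~3, without additional
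controls. Assumption~\ref{ass:U} lists the restrictions on $U$ in their Assumption~2. Their
Assumption~3 writes $X=H+V$, and it implies Assumption~\ref{ass:X}(i) because
$\|X\|_*\ge\langle X,V\rangle_F/s_1(V)$. Conversely, the two parts of Assumption~\ref{ass:X} imply
their conditions on $X$, with $H=0$ and Lindeberg bound $c_{N,T}=T^{-1/2}$. We use part~(ii) only
for lower bounds. Both parts hold with probability tending to one if $X$ is drawn with i.i.d.\
standard normal entries.

We consider two further restrictions on dependence. Let $a$ range over the cells $(i,t)$.

\begin{definition}
Let $m\ge2$ be even.
\begin{enumerate}[(i)]
\item The errors are \emph{weakly dependent to order $m$} if $\E U=0$ and, for a constant $M$,
\[
 \max_{a_1}\sum_{a_2,\dots,a_j}\big|\cum(U_{a_1},\dots,U_{a_j})\big|\le M,\qquad j=2,\dots,m .
\]
\item The errors are \emph{Gaussian to order $m$} if each polynomial of degree at most $m$ in the
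entries of $U$ has the expectation it would have under i.i.d.\ $N(0,1)$ entries.
\end{enumerate}
\end{definition}

Property (i) is the usual summability condition on cumulants. It permits heteroskedasticity and
correlation in both dimensions, and it implies Assumption~\ref{ass:U}(ii). Property (ii) is a very
special case of (i). We prove the upper bound $r_m$ under (i) and the lower bound under (ii).

\subsection{An example}\label{sec:example}

Let $X'X=NI_T$. Let $f$ be uniform on the unit sphere of $\mathbb R^T$, let $G$ be an independent
matrix of i.i.d.\ standard normals, and set $Y=Xff'+G$. Since $\E ff'=I_T/T$, there are two ways
to read these data:
\begin{align*}
 \beta&=0, & \Gamma&=Xff', & U&=G;\\
 \beta&=1/T, & \Gamma&=0, & U&=G+X(ff'-I_T/T).
\end{align*}
In the second reading, $\E U=0$ and $\var\langle A,U\rangle_F\le(1+2N/T^2)\|A\|_F^2$. If
$N=O(T^2)$, both readings satisfy parts (i) and (ii) of Assumption~\ref{ass:U}, and their slopes
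differ by $1/T$.

The example explains the threshold $N=T^2$, but it proves less than we need. Its errors violate
Assumption~\ref{ass:U}(iii), and their moments are not normal. The full construction plants two
matrices of rank at most $R$. Each serves as the fixed effect in one model and as part of the
error in the other. Their eigenvalues have equal power sums of degrees $2,\dots,m/2$, so one
adjustment of the remaining noise cancels these sums in both models. Their traces differ, which
separates the slopes. Power sums of higher degree need not agree. They enter moments of order at
most $m$ only linearly, and can be offset on an event of small probability.

\subsection{A trimmed estimator and CI}

Write $X=Q\Sigma$, where $\Sigma=(X'X)^{1/2}$ and $Q$ is $N\times T$ with orthonormal columns.
Let $\nu=\sum_{j>2R}s_j(X)$. Under Assumption~\ref{ass:X}(i),
\begin{align}\label{nu}
 \|X\|_*\ge\nu\ge\|X\|_*-\sqrt{2R}\,\|X\|_F=(1-o(1))\|X\|_* .
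\end{align}

\begin{definition}
The \emph{trimmed estimator} $\btr$ is the zero of
\[
 \psi(b)=\sum_{j=R+1}^{T-R}\lambda_j\big(\sym(Q'Y)-b\Sigma\big).
\]
For fixed $\varepsilon>0$, the associated CI is
\begin{align}\label{ci}
 \btr\pm(1+\varepsilon)\,R\,s_{R+1}(Y-X\btr)/\nu .
\end{align}
\end{definition}

When $\nu>0$, the function $\psi$ is strictly decreasing and has a unique zero
(Lemma~\ref{lem:trim}), which can be found by bisection. If $X'X=NI_T$, then $\btr$ is the average
eigenvalue of $\sym(X'Y)/N$ after the $R$ largest and the $R$ smallest are discarded. Pooled least
squares is the same average without trimming.

\section{Asymptotic results}\label{sec:results}

\subsection{Minimax rates}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:X}(i) and \ref{ass:U}(i)--(ii) hold. Then
$\btr-\beta=O_P(r_2)$. If the errors are also weakly dependent to order $m$, then
$\btr-\beta=O_P(r_m)$.
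\end{theorem}

The estimator does not depend on $m$. Our main result is the matching lower bound.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:X} holds, that $N/T\to\infty$, and that $m\le2R+2$ is even. For
every $\eta>0$ there are a constant $c>0$ and a class $\mathcal U$ that satisfies
Assumption~\ref{ass:U} and is Gaussian to order $m$, such that
\begin{enumerate}[(i)]
\item every estimator $\tilde\beta$ has
 $\ \liminf\,\sup\pr\big(|\tilde\beta-\beta|\ge c\,r_m\big)\ge\frac12-\eta$;
\item every valid CI has
 $\ \liminf\,\sup\pr\big(\text{length}\ge c\,r_m\big)\ge1-2\alpha-\eta$.
\end{enumerate}
\end{theorem}

If $N/T$ is bounded, then $r_m$ is of order $1/\sqrt{NT}$, and the usual parametric bound with
$\Gamma=0$ and i.i.d.\ normal errors shows that it is optimal. Thus, for $m\le2R+2$, the rate
$1/T$ can be guaranteed and cannot be improved when $N=O(T^{1+2/m})$. It can be improved when
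$N/T^{1+2/m}\to\infty$.

\begin{remark}[Regressors with a factor structure]
Suppose that $X=H+V$, where $\rank(H)=R_X<R$ and $V$ satisfies Assumption~\ref{ass:X}. Apply
Theorem~\ref{thm:lower} to $V$ with $R-R_X$ factors, and replace $\Gamma$ by $\Gamma-H\beta$. This
gives the same lower bound for $X$ when $m\le2(R-R_X)+2$.
\end{remark}

\begin{remark}[Exogeneity]
The class in Theorem~\ref{thm:lower} consists of two laws, which do not depend on $\Gamma$. They
do depend on $X$, although their first $m$ moments do not. With a random regressor, the
construction therefore satisfies strict exogeneity and conditional homoskedasticity, but not full
independence of $U$ and $X$.
\end{remark}

\subsection{The constant in the bias bound}

Let $\ell=R\,s_1(U)/\|X\|_*$. AWZ allow for a bias of
$(2+\varepsilon)R\,s_1(\hat U_{\rm pre})s_1(A)$, where $\hat U_{\rm pre}$ is a residual matrix and
the weights $A$ satisfy $\langle A,X\rangle_F=1$. The constraint implies $s_1(A)\ge1/\|X\|_*$, and
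they show that $s_1(\hat U_{\rm pre})\ge(1-o_P(1))s_1(U)$. The half-length of their CI is
therefore at least $(2-o_P(1))\ell$.

\begin{theorem}\label{thm:constant}
Suppose that $N/T\to\infty$.
\begin{enumerate}[(i)]
\item Under Assumptions~\ref{ass:X}(i) and \ref{ass:U}, the coverage of \eqref{ci} tends to one
uniformly, and its half-length is $(1+\varepsilon+o_P(1))\ell$.
\item Let $X'X=NI_T$, $m\in\{2,4\}$ and $N=o(T^{1+2/m})$. For every $\eta\in(0,1)$ there is a
class $\mathcal U$ that satisfies Assumption~\ref{ass:U} and is Gaussian to order $m$, such that
every valid CI has
\[
 \liminf\,\sup\pr\big(\text{half-length}\ge(1-\eta)\ell\big)\ge1-2\alpha-\eta .
\]
\end{enumerate}
\end{theorem}

In the setting of part (ii), with $\alpha<1/2$, the infimum of the multiples of $\ell$ that can be
guaranteed under Assumption~\ref{ass:U} is exactly one. In particular, the linear dependence on
$R$ is necessary. This is a worst-case statement, and it does not exclude shorter CIs under
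particular error laws.

\subsection{Many Gaussian moments}

One might expect the factor $T^{1/m}$ in \eqref{rate} to persist for all $m$. For errors with
normal moments, it disappears at a finite order.

\begin{theorem}\label{thm:parametric}
Suppose that Assumption~\ref{ass:X}(i) holds, and let $\mathcal U$ contain all laws that are
Gaussian to order $4R+2$. There is an estimator $\hat\beta$ with
$\hat\beta-\beta=O_P(1/\sqrt{NT})$.
\end{theorem}

The reason is that $4R+2$ moments control the first $2R+1$ spectral power sums of the errors, and
a perturbation of rank $R$ has too few free eigenvalues to mimic a change in $\beta$ in all of
them. The theorem is an existence result. Its estimator uses the known moments and solves a
nonconvex problem, and we do not claim that it works under summable cumulants alone.

\subsection{Comparison with existing results}

Theorems~\ref{thm:upper} and \ref{thm:lower} account for the difference between the rates of AWZ
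and Zhu (2019). For $N=O(T^2)$, it is due entirely to the assumptions. The loss of local power
described by Freeman (2026) is then shared by every CI that is valid under
Assumption~\ref{ass:U}, in the sense that each has worst-case length of order at least $1/T$.

The conventional conditions for approximate factor models do not remove the problem. Assumption~C
of Bai (2009), for example, involves moments of order at most eight and allows i.i.d.\ normal
errors. It is therefore met by all errors that are Gaussian to order eight. If $R\ge3$,
$N/T\to\infty$ and $X$ satisfies Assumption~\ref{ass:X}, no estimator is uniformly
$\sqrt{NT}$-consistent under that condition once weak factors are allowed.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N. and A. Nussboim (2008). $k$-wise independent random graphs. arXiv:0804.1268.

Anderson, G. W., A. Guionnet and O. Zeitouni (2010). \emph{An Introduction to Random Matrices}.
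Cambridge University Press.

Armstrong, T. B., M. Weidner and A. Zeleneev (2025). Robust estimation and inference in panels
with interactive fixed effects. arXiv:2210.06639, version of May 2025.

Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77,
1229--1279.

Bai, Z. D. and Y. Q. Yin (1988). Convergence to the semicircle law. \emph{Annals of Probability}
16, 863--875.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability.
\emph{Mathematische Annalen} 319, 1--16.

Chetverikov, D. and E. Manresa (2022). Spectral and post-spectral estimators for grouped panel
data models. Working paper.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1. North-Holland.

Doron, D., J. Murtagh, S. Vadhan and D. Zuckerman (2020). Spectral sparsification via
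bounded-independence sampling. arXiv:2002.11237.

Freeman, H. (2026). Local asymptotic power of honest confidence intervals. arXiv:2607.10558.

Golub, G. H. and G. Meurant (2010). \emph{Matrices, Moments and Quadrature with Applications}.
Princeton University Press.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke
Mathematical Journal} 91, 151--204.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression
function. \emph{Probability Theory and Related Fields} 113, 221--253.

Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as
interactive fixed effects. \emph{Econometrica} 83, 1543--1579.

Onatski, A., M. J. Moreira and M. Hallin (2013). Asymptotic power of sphericity tests for
high-dimensional data. \emph{Annals of Statistics} 41, 1204--1231.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor
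error structure. \emph{Econometrica} 74, 967--1012.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors?
arXiv:1910.10382.

\endgroup

\appendix
\section{Proofs}

Section~\ref{app:upper} proves the results for the trimmed estimator, Section~\ref{app:lower} the
lower bounds, and Section~\ref{app:parametric} Theorem~\ref{thm:parametric}.

\medskip
\noindent{\bf Notation} For a vector $x$, let $p_j(x)=\sum_i x_i^j$. A \emph{frame} is a matrix
with orthonormal columns. We abbreviate ``with probability approaching one'' to wpa1. The
inequalities of Weyl, Ky Fan and Lidskii can be found in Bhatia (1997, Chapter~III).

\subsection{Proofs of Theorems~\ref{thm:upper} and \ref{thm:constant}(i)}\label{app:upper}

\subsubsection{Auxiliary lemmas}

Let $\Omega=\sym(Q'U)$.

\begin{lemma}\label{lem:trim}
If $\nu>0$, then $\psi$ is strictly decreasing and has a unique zero. There are orthogonal
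projections $P_+,P_-$, depending only on $X$ and $\Gamma$, such that
\[
 \nu\,|\btr-\beta|\le R\|\Omega\|+\max_\pm\big|\langle Q(I-P_\pm),U\rangle_F\big| .
\]
\end{lemma}

\begin{proof}
By Lidskii's inequality, adding a symmetric matrix raises the sum of any $T-2R$ ordered
eigenvalues by at least the sum of its own $T-2R$ smallest eigenvalues. Hence
$\psi(b)-\psi(b')\ge\nu(b'-b)$ for $b'>b$. As $\psi$ is continuous, it has a unique zero, and
$\nu|\btr-\beta|\le|\psi(\beta)|$.

Let $B=\sym(Q'\Gamma)$. Write $\Lambda_+$ and $\Lambda_-$ for the sums of the $R$ largest and the
$R$ smallest eigenvalues. The quadratic form of $B$ vanishes on the kernel of $\Gamma$, which has
codimension at most $R$. So $B$ has at most $R$ positive and at most $R$ negative eigenvalues, and
$\tr B=\Lambda_+(B)+\Lambda_-(B)$. Choose projections $P_\pm$ of rank $R$ with
$\tr(P_\pm B)=\Lambda_\pm(B)$. Ky Fan's maximum principle gives
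\begin{align*}
 \tr(P_+\Omega)&\le\Lambda_+(B+\Omega)-\Lambda_+(B)\le R\|\Omega\|,\\
 -R\|\Omega\|&\le\Lambda_-(B+\Omega)-\Lambda_-(B)\le\tr(P_-\Omega).
\end{align*}
Since $\psi(\beta)=\tr(B+\Omega)-\Lambda_+(B+\Omega)-\Lambda_-(B+\Omega)$, we obtain
\[
 \tr\big((I-P_-)\Omega\big)-R\|\Omega\|\le\psi(\beta)\le\tr\big((I-P_+)\Omega\big)+R\|\Omega\| .
\]
Finally, $\tr((I-P_\pm)\Omega)=\langle Q(I-P_\pm),U\rangle_F$.
\end{proof}

\begin{lemma}\label{lem:norm}
Under Assumption~\ref{ass:U}(ii), $\|\Omega\|=O_P(T)$. If the errors are weakly dependent to order
$m$, then $\|\Omega\|=O_P(T^{1/2+1/m})$.
\end{lemma}

\begin{proof}
Let $G$ be an independent $T\times T$ matrix of i.i.d.\ standard normals. Conditioning on $G$ and
using Assumption~\ref{ass:U}(ii) gives $\langle QG,U\rangle_F=O_P(\|G\|_F)=O_P(T)$. Given $U$,
this variable is centered normal with standard deviation $\|Q'U\|_F$, so its absolute value is at
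least $\|Q'U\|_F/2$ with probability above $1/2$. Thus $\|\Omega\|\le\|Q'U\|_F=O_P(T)$.

For the second claim, let $q_i'$ be the $i$th row of $Q$ and $e_t$ the $t$th coordinate vector.
For $a=(i,t)$, put $B_a=\sym(q_ie_t')$. Then $\Omega=\sum_aU_aB_a$, $\|B_a\|\le1$, and
\[
 \sum_aB_a^2\preceq\tfrac12\sum_{i,t}\big(q_iq_i'+\|q_i\|^2e_te_t'\big)=T\,I_T .
\]
The moment-cumulant formula gives $\E\Omega^m=\sum_\pi A_\pi$, where $\pi$ runs over the
partitions of $\{1,\dots,m\}$ without singletons and
\[
 A_\pi=\sum_{a_1,\dots,a_m}\ \prod_{b\in\pi}\cum(U_{a_l}:l\in b)\ B_{a_1}\cdots B_{a_m}.
\]
To a block $b$ of size $j$, attach a Euclidean space whose orthonormal basis consists of $\xi_0$
and one vector $\xi_z$ for each $j$-tuple of cells $z$. Let $\kappa_z$ be the cumulant of that
tuple. To the first, the $l$th ($1<l<j$) and the last position of $b$, assign the operators
\[
 \sum_z|\kappa_z|^{1/2}B_{z_1}\otimes\xi_0\xi_z',\qquad
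 \sum_zB_{z_l}\otimes\xi_z\xi_z',\qquad
 \sum_z{\rm sign}(\kappa_z)|\kappa_z|^{1/2}B_{z_j}\otimes\xi_z\xi_0' ,
\]
each acting as the identity on the spaces of the other blocks. The ordered product of all $m$
operators is $A_\pi\otimes\bigotimes_b\xi_0\xi_0'$. The middle operators have norm at most one.
The first has squared norm $\|\sum_z|\kappa_z|B_{z_1}^2\|\le MT$, and the same bound holds for the
last because cumulants are symmetric. Hence $\|A_\pi\|\le(MT)^{|\pi|}$, where $|\pi|\le m/2$. It
follows that $\E\|\Omega\|^m\le\E\tr\Omega^m=O(T^{m/2+1})$.
\end{proof}

\subsubsection{Completion of the proofs}

The inner products in Lemma~\ref{lem:trim} are $O_P(\sqrt T)$ by Assumption~\ref{ass:U}(ii). Also,
$\|\Omega\|\le s_1(U)=O_P(\sqrt N)$, and $1/\nu=O(1/(T\sqrt N))$ by \eqref{nu}.
Theorem~\ref{thm:upper} now follows from Lemma~\ref{lem:norm}.

If $N/T\to\infty$, the inner products are $o_P(s_1(U))$, so
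$\nu|\btr-\beta|\le(1+o_P(1))R\,s_1(U)$. Let $\zeta=|\btr-\beta|\,s_1(X)$, which is
$O_P(\sqrt{N/T})$. Weyl's inequalities give
\[
 s_{2R+1}(U)-\zeta\le s_{R+1}(Y-X\btr)\le s_1(U)+\zeta .
\]
By Assumption~\ref{ass:U}, both bounds are $(1+o_P(1))s_1(U)$. Together with \eqref{nu}, this
proves Theorem~\ref{thm:constant}(i). \qed

\subsection{Proofs of Theorems~\ref{thm:lower} and \ref{thm:constant}(ii)}\label{app:lower}

Write $m=2k$. Let $W_0$ be a $T\times T$ GOE matrix, that is, $\sqrt{2/T}$ times the symmetric
part of a matrix of i.i.d.\ standard normals. Let $\rho$ be the semicircle law on $[-2,2]$, with
moments $\mu_j$. Define the monic Chebyshev polynomials $\tau_j$ and $\chi_j$ by
\begin{align}\label{cheb}
 \log(1-xw+w^2)=-\sum_{j\ge1}\frac{\tau_j(x)}{j}w^j,\qquad
 \frac1{1-xw+w^2}=\sum_{j\ge0}\chi_j(x)w^j .
\end{align}
They satisfy $\tau_j'=j\chi_{j-1}$ and $\int\chi_j\,d\rho=0$ for $j\ge1$. For symmetric $A$, put
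\[
 y_j(A)=\tr\tau_j(A)-\E\tr\tau_j(W_0),\qquad y(A)=(y_1(A),\dots,y_m(A)).
\]
We use the following standard facts.
\begin{enumerate}
\item[(F1)] The spectral distribution of $W_0$ converges to $\rho$ in probability,
$\|W_0\|\le3$ wpa1, and $\E(\tr W_0^j-T\mu_j)^2=O(1)$ for each $j$. The vector $y(W_0)$ converges
in law to a normal vector with nonsingular covariance (Johansson, 1998; Anderson, Guionnet and
Zeitouni, 2010, Chapter~2).
\item[(F2)] Let $G_0$ be $n\times T$ with i.i.d.\ standard normal entries, where $n/T\to\infty$.
The spectral distribution of $(G_0'G_0-nI)/\sqrt{nT}$ converges to $\rho$ in probability (Bai and
Yin, 1988), and the norm of this matrix is at most $3$ wpa1 (Davidson and Szarek, 2001).
\item[(F3)] If $F$ is a uniformly distributed frame in $\mathbb R^T$ with a fixed number of
columns and $A$ is symmetric, then $\E\|F'AF-(\tr A/T)I\|_F^2=O(\|A\|_F^2/T^2)$. This follows from
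the fourth moments of the uniform law on the sphere and polarization.
\end{enumerate}

\subsubsection{Auxiliary lemmas}

The first lemma supplies the eigenvalues of the two planted matrices. It is the source of the
restriction $m\le2R+2$.

\begin{lemma}\label{lem:pair}
There are $u_1,u_2\in[-1,1]^R$ with $p_1(u_1)\ne p_1(u_2)$ and $p_j(u_1)=p_j(u_2)$ for
$2\le j\le R+1$.
\end{lemma}

\begin{proof}
Start from distinct positive numbers $x_2,\dots,x_R$. The matrix $(jx_i^{j-1})_{2\le i,j\le R}$ is
nonsingular. By the implicit function theorem, for $t$ near zero there is a smooth curve
$x(t)=(t,x_2(t),\dots,x_R(t))$ through $(0,x_2,\dots,x_R)$ along which $p_2,\dots,p_R$ are
constant. For any polynomial $g(z)=\sum_lg_lz^l$,
\[
 \sum_i\dot x_i\,g(x_i)=\sum_l g_l\,\dot p_{l+1}/(l+1).
\]
Apply this to $\pi_t(z)=\prod_{i\ge2}(z-x_i(t))$, which equals $1$ if $R=1$, and to $z\pi_t(z)$.
We get
\[
 \pi_t(0)\,\dot p_1=\pi_t(t),\qquad \dot p_{R+1}=(R+1)\,t\,\pi_t(t).
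\]
Since $\pi_0(0)\ne0$, the function $p_1$ is strictly increasing near $t=0$, while $p_{R+1}$ has a
strict local extremum there. Choose small $t_-<0<t_+$ at which $p_{R+1}$ takes the same value, and
rescale $x(t_-)$ and $x(t_+)$ by a common factor.
\end{proof}

The second lemma adjusts traces by moving the bulk of a spectrum. Fix disjoint closed intervals
$I_1<\dots<I_m$ of positive length in $(-2,2)$, and let $n_0=\lceil T\min_l\rho(I_l)/2\rceil$.
Call $x\in\mathbb R^T$ \emph{spread} if each $I_l$ contains at least $n_0$ of its coordinates.

\begin{lemma}\label{lem:move}
There is $c_0>0$, depending only on $m$ and the intervals, with the following property. If $x$ is
spread and $d\in\mathbb R^m$ has $\|d\|_\infty\le c_0T$, then coordinates of $x$ lying in
$\bigcup_lI_l$ can be moved by at most one each so that $\sum_i\tau_j(x_i)$ changes by exactly
$d_j$ for $j=1,\dots,m$. The new vector is a measurable function of $(x,d)$.
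\end{lemma}

\begin{proof}
Let $\mathcal G_l$ index the first $n_0$ coordinates that lie in $I_l$. For $t\in[-1,1]^m$, define
\[
 \Phi_j(t)=\frac1{n_0}\sum_{l=1}^m\sum_{i\in\mathcal G_l}\tau_j(x_i+t_l).
\]
By multilinearity, $\det D\Phi(0)$ is the average over $(i_1,\dots,i_m)\in\prod_l\mathcal G_l$ of
\[
 \det\big(\tau_j'(x_{i_l})\big)_{j,l}=m!\prod_{l<l'}(x_{i_{l'}}-x_{i_l}).
\]
It is therefore bounded below by a positive constant. The first and second derivatives of $\Phi$
are bounded uniformly in $x$ and $T$. For $c_0$ small, the map
$t\mapsto t-D\Phi(0)^{-1}\{\Phi(t)-\Phi(0)-d/n_0\}$ is thus a contraction of a fixed small ball
around zero. Its fixed point gives the required shifts, and it is measurable as a limit of
iterates.
\end{proof}

If the eigenvalues of $W_0$ are spread, which happens wpa1, we write $W_0[d]$ for the matrix with
the same eigenvectors and the moved eigenvalues. Then $y(W_0[d])=y(W_0)+d$ and
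$\|W_0[d]\|\le\max\{\|W_0\|,3\}$. The eigenvalues of $W_0$ are almost surely distinct, so this
operation commutes with orthogonal conjugation.

The third lemma turns approximate agreement of $k$ traces into exact agreement of $2k$ moments.

\begin{lemma}\label{lem:complete}
Let $\eta\in(0,1)$. Let $W^*$ be a symmetric random matrix such that the law of $(W_0,W^*)$ is
invariant under simultaneous orthogonal conjugation. Suppose that $\Delta=y(W^*)-y(W_0)$ satisfies
\begin{align}\label{closeness}
 \max_{j\le k}|\Delta_j|=o_P(1),\qquad \max_{k<j\le m}|\Delta_j|\le\eta c_0T\quad\text{wpa1}.
\end{align}
For all large $T$ there is a symmetric matrix $W$, built from $(W_0,W^*)$ and independent
randomization, whose moments up to order $m$ equal those of $W_0$, and for which
\[
 \pr(W\ne W^*)\le2\eta+o(1),\qquad \pr(W\ne W^*,\ \|W\|>3)\to0 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the finite set of monomials $\prod_jy_j^{n_j}$ with $\sum_jjn_j\le m$,
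including the constant. Averaging a polynomial of degree at most $m$ in a symmetric matrix $A$
over orthogonal conjugations gives a symmetric polynomial of degree at most $m$ in the
eigenvalues. This is a linear combination of the functions $q(y(A))$, $q\in\mathcal Q$. The matrix
$W$ built below is orthogonally invariant and has finite moments, so it suffices to match
$\E q(y(W))$ for $q\in\mathcal Q$.

\emph{Step 1: approximate matching.} Write $y^0=y(W_0)$. Choose $\epsilon_T\to0$ such that
$\max_{j\le k}|\Delta_j|\le\epsilon_T$ wpa1, and then $K_T\to\infty$ with $K_T^m\epsilon_T\to0$.
Let $\mathcal E$ be the event that the eigenvalues of $W_0$ are spread, $\|y^0\|_\infty\le K_T$,
$\max_{j\le k}|\Delta_j|\le\epsilon_T$ and $\max_{j>k}|\Delta_j|\le\eta c_0T$. It holds wpa1.

Off $\mathcal E$, set $W^\circ=W_0$. On $\mathcal E$, toss a coin. With probability $1-\eta$ set
$W^\circ=W^*$, and otherwise set $W^\circ=W_0[d]$, where
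\[
 d_j=\Delta_j\quad(j\le k),\qquad d_j=-\frac{1-\eta}{\eta}\Delta_j\quad(j>k).
\]
Because $m=2k$, each $q\in\mathcal Q$ is an affine function of $(y_{k+1},\dots,y_m)$ when the
other coordinates are fixed. On $\mathcal E$, the average of $q(y(W^\circ))$ over the coin is
therefore
\[
 q(y_1^0+\Delta_1,\dots,y_k^0+\Delta_k,y_{k+1}^0,\dots,y_m^0)=q(y^0)+O(K_T^m\epsilon_T).
\]
Hence $e_q:=\E q(y(W^\circ))-\E q(y^0)\to0$, and $e_q=0$ for the constant monomial.

\emph{Step 2: exact matching.} By (F1), the matrix with entries
$\E[1\{\|y^0\|_\infty\le1\}\,q(y^0)\tilde q(y^0)]$, for $q,\tilde q\in\mathcal Q$, converges to a
positive definite limit. For large $T$ we can thus choose
$g(y)=1\{\|y\|_\infty\le1\}\sum_qb_qq(y)$ such that
\[
 \E[g(y^0)q(y^0)]=-\frac{1-\eta}{\eta}\,e_q\qquad\text{for all }q\in\mathcal Q,
\]
and $\sup|g|\to0$. In particular $\E g(y^0)=0$, so $1+g(y(\cdot))$ is eventually a probability
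density, bounded by $2$, with respect to the law of $W_0$. Draw $W^\dagger$ independently from
this density. Set $W=W^\circ$ with probability $1-\eta$, and $W=W^\dagger$ otherwise. Then
$\E q(y(W))=\E q(y^0)$ for all $q\in\mathcal Q$.

The first probability bound is clear. The second holds because each of $W_0$, $W_0[d]$ and
$W^\dagger$ has norm at most $3$ wpa1.
\end{proof}

\subsubsection{Two confounded models}

\begin{proposition}\label{prop:two}
Suppose that Assumption~\ref{ass:X} holds and $N/T\to\infty$. Let $u_1,u_2\in[-1,1]^R$ satisfy
$p_j(u_1)=p_j(u_2)$ for $2\le j\le k$. For every $\eta\in(0,1)$ there is $c_1>0$ with the
following property. Let $\theta=\theta_T\to\infty$ satisfy $\theta^m\le c_1T$ and
$\theta^2=O(N/T)$, and put
\[
 \beta_h=\frac{\theta\,p_1(u_h)}{L\sqrt{2NT}},\qquad h=1,2 .
\]
For all large $T$ there are random matrices $\Gamma_h,U_h$ on one probability space such that
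\begin{enumerate}[(a)]
\item $\rank(\Gamma_h)\le R$, and $U_h$ is independent of $\Gamma_h$ and Gaussian to order $m$;
\item $s_j(U_h)^2=N+\theta^2T/2+o_P(N)$ for every fixed $j$;
\item the outcomes $Y_h=X\beta_h+\Gamma_h+U_h$ satisfy $\limsup\pr(Y_1\ne Y_2)\le\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $\theta^k=O(\sqrt T)$.

\emph{Step 1: one matrix with two decompositions.} Let $F_1,F_2$ be uniformly distributed
$T\times R$ frames, independent of each other and of $W_0$. Put
\[
 \Theta_h=\theta\diag(u_h),\qquad S_h=F_h\Theta_hF_h',\qquad t_h=\tr S_h/T .
\]
Let $d_j=-\theta^jp_j(u_1)$ for $2\le j\le k$, and let $d_j=0$ for all other $j\le m$. Then
$\|d\|_\infty=O(\sqrt T)$. Set $C=W_0[d]$ if the eigenvalues of $W_0$ are spread, and $C=W_0$
otherwise. Define $W_h^*=C+S_h-t_hI$. Then
\begin{align}\label{swap}
 t_1I+S_2+W_1^*=C+S_1+S_2=t_2I+S_1+W_2^* .
\end{align}

\emph{Step 2: traces.} We check \eqref{closeness} for $W_h^*$, with $\eta/4$ in place of $\eta$.
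Drop the index $h$, and work on the event that $C=W_0[d]$ and $\|C\|\le3$. A product of at most
$j$ factors $C$ and $S$ that contains $S$ has rank at most $R$ and, for $\theta\ge3$, norm at most
$\theta^j$. For each fixed polynomial $g$ of degree $j$, this gives
\begin{align}\label{crude}
 |\tr g(C+S)-\tr g(C)|\le K_{g,R}\,\theta^j .
\end{align}
Subtracting $tI$, where $|t|\le R\theta/T$, changes $\tr\tau_j(C+S)$ by $O(|t|\,T)=O(\theta)$ for
$j\le m$. For $k<j\le m$ we thus have $|\Delta_j|\le K_{\tau_j,R}\,c_1T+o(T)$. This is at most
$\eta c_0T/4$ if $c_1$ is small enough.

We have $\Delta_1=0$ by construction. Now let $2\le j\le k$. For $1\le l<k$, fact (F1) and the
bound on $d$ give $\tr\chi_l(C)=O_P(\sqrt T)$. By (F3),
\begin{align}\label{iso}
 F'\chi_l(C)F=O_P(T^{-1/2}),\qquad 1\le l<k .
\end{align}
Let $A_w=(1+w^2)I-wC$. By \eqref{cheb} and
$\det(A_w-wS)=\det(A_w)\det(I_R-w\Theta F'A_w^{-1}F)$, we have the identity of power series
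\[
 \sum_{j\ge1}\frac{w^j}{j}\big\{\tr\tau_j(C+S)-\tr\tau_j(C)\big\}
 =\sum_{p\ge1}\frac{w^p}{p}\tr\Big[\Big(\Theta\sum_{l\ge0}w^lF'\chi_l(C)F\Big)^p\Big].
\]
Compare coefficients of $w^j$. The term $p=j$ contributes $\tr\Theta^j/j$. Every other
contribution has at most $j-1$ factors $\Theta$ and at least one factor covered by \eqref{iso}.
Therefore
\[
 \tr\tau_j(C+S)-\tr\tau_j(C)=\tr\Theta^j+O_P(\theta^{j-1}T^{-1/2})=-d_j+O_P(1/\theta).
\]
The last equality holds for both values of $h$, because $p_j(u_1)=p_j(u_2)$. It follows that
$y_j(C+S)=y_j(W_0)+o_P(1)$.

It remains to account for the shift. By \eqref{crude} and $\tau_j'=j\chi_{j-1}$, we have
$\tr\tau_j'(C+S)=O_P(\sqrt T)$. The traces of the higher derivatives are $O(T)$. Taylor expansion
gives
\[
 y_j(W^*)-y_j(C+S)=O_P(|t|\sqrt T+t^2T)=O_P(\theta/\sqrt T).
\]
This is $o_P(1)$, since $k\ge2$ implies $\theta=O(T^{1/4})$. So \eqref{closeness} holds.

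Let $W_h$ be the matrix that Lemma~\ref{lem:complete} builds from $(W_0,W_h^*)$. It is independent
of $S_{3-h}$, and $\pr(W_h\ne W_h^*)\le\eta/2+o(1)$.

\emph{Step 3: errors orthogonal to the regressor.} This step will secure
Assumption~\ref{ass:U}(iii). Let $n=N-T$. Take $G_0$ as in (F2), independent of everything above,
and let $x$ be the vector of eigenvalues of $(G_0'G_0-nI)/\sqrt{nT}$. Let
$r=\lfloor T^{1/4}\rfloor$, and replace the $r$ largest coordinates of $x$ by
\[
 \omega=\frac{\theta^2T}{2\sqrt{nT}}=O(\theta).
\]
By (F2), wpa1 we have $\|x\|_\infty\le3$ and the new vector is spread. On that event, the sums
$\sum_i\tau_j(x_i)$ with $j\le k$ have changed by $O(r\theta^k)=o(T)$. Use Lemma~\ref{lem:move} to
restore them exactly, and call the result $\tilde x$. Let $G$ have the singular vectors of $G_0$
and squared singular values $n+\sqrt{nT}\,\tilde x_i$, which are positive for large $T$. Off that
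event, let $G=G_0$.

The laws of $G$ and $G_0$ are invariant under left and right orthogonal multiplication. Averaging
a polynomial of degree at most $2k$ over these multiplications gives a symmetric polynomial of
degree at most $k$ in the squared singular values. Such a polynomial takes the same value at $G$
and at $G_0$. So $G$ is Gaussian to order $m$. Moreover, in spectral norm,
\begin{align}\label{GG}
 G'G=NI+(\theta^2T/2)P+o_P(N),
\end{align}
where $P$ is a uniformly distributed projection of rank $r$, independent of $F_1$ and $F_2$.

\emph{Step 4: the panel.} Complete $Q$ to an orthogonal matrix $(Q,Q_\perp)$. Let
$D=\Sigma/(L\sqrt N)$, so that $0\preceq D\preceq I$ by Assumption~\ref{ass:X}(ii). Take two
further independent $T\times T$ matrices $G_1,G_2$ of i.i.d.\ standard normals, and define
\begin{align*}
 E_h&=D\Big\{\sqrt{T/2}\,W_h+\tfrac12(G_1-G_1')\Big\}+(I-D^2)^{1/2}G_2,\\
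 U_h&=QE_h+Q_\perp G,\qquad\qquad \Gamma_h=\sqrt{T/2}\,QDS_{3-h}.
\end{align*}
The matrix $U_h$ is linear in the independent blocks $W_h,G_1,G_2,G$. If $W_h$ and $G$ were
replaced by $W_0$ and $G_0$, its entries would be i.i.d.\ standard normal. This replacement does
not change moments up to order $m$, which proves (a). Since $X\beta_h=\sqrt{T/2}\,t_hQD$, identity
\eqref{swap} shows that $Y_1=Y_2$ whenever $W_1=W_1^*$ and $W_2=W_2^*$. This proves (c).

For (b), Lemma~\ref{lem:complete} gives $E_h=\sqrt{T/2}\,DS_h1\{W_h=W_h^*\}+O_P(\sqrt T)$. Hence
\[
 0\preceq E_h'E_h\preceq(\theta^2T/2)F_hF_h'+o_P(N)I .
\]
Because $\E\|PF_h\|_F^2=rR/T\to0$, we have $\|P+F_hF_h'\|\le1+o_P(1)$. Now
$U_h'U_h=E_h'E_h+G'G$, so \eqref{GG} yields $s_1(U_h)^2\le N+\theta^2T/2+o_P(N)$. In the other
direction, $s_j(U_h)^2\ge s_j(G)^2=N+\theta^2T/2+o_P(N)$ for $j\le r$, and $r\to\infty$.
\end{proof}

\subsubsection{Completion of the proofs}

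We may assume $\eta<1$. Let $\mathcal U$ consist of the laws of $U_1$ and $U_2$. By (a) and (b),
it satisfies Assumption~\ref{ass:U}. Since $\Gamma_h$ is independent of $U_h$, a probability in
model $h$ is an average of probabilities with non-random $\Gamma$.

Suppose that $\beta_1\ne\beta_2$. On the event $Y_1=Y_2$, an estimator misses $\beta_1$ or
$\beta_2$ by at least $|\beta_1-\beta_2|/2$. By (c),
\[
 \liminf\,\sup\pr\big(|\tilde\beta-\beta|\ge|\beta_1-\beta_2|/2\big)\ge(1-\eta)/2 .
\]
Similarly, a valid CI computed from $Y_1$ contains both $\beta_1$ and $\beta_2$ with probability
at least $1-2\alpha-\eta-o(1)$.

For Theorem~\ref{thm:lower}, we have $k\le R+1$. Take $u_1,u_2$ from Lemma~\ref{lem:pair} and
$\theta=\min\{(c_1T)^{1/m},\sqrt{N/T}\}$. Then $|\beta_1-\beta_2|\ge2c\,r_m$ for some $c>0$.

For Theorem~\ref{thm:constant}(ii), we have $k\le2$ and may set $L=1$. Take
$u_1=(1,\dots,1)=-u_2$. Fix $\kappa>1$ with $\sqrt{\kappa^2-1}>(1-\eta)\kappa$, and let
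$\theta^2=2(\kappa^2-1)N/T$. The condition $N=o(T^{1+2/m})$ gives $\theta^m=o(T)$. Then
\[
 |\beta_1-\beta_2|/2=R\sqrt{\kappa^2-1}\,/\,T,\qquad \ell=(\kappa+o_P(1))R/T ,
\]
where the second equality uses (b). So, wpa1, a CI that contains both slopes has half-length at
least $(1-\eta)\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:parametric}}\label{app:parametric}

In this section $k=2R+1$ and $\mathcal S=[0,\infty)^R\times(-\infty,0]^R$. The constant $C_R$ and
the constants implicit in $O(\cdot)$ depend only on $R$.

\subsubsection{Auxiliary lemmas}

\begin{lemma}\label{lem:rigid}
Let $v,v'\in\mathcal S$ and $b>0$. If $|p_j(v)-p_j(v')|\le b^j$ for $2\le j\le k$, then
$|p_1(v)-p_1(v')|\le C_R\,b$.
\end{lemma}

\begin{proof}
By scaling, take $b=1$. Let $h_i$ be the indicator of the half-open interval between $v_i'$ and
$v_i$, multiplied by the sign of $v_i-v_i'$. Put $h=\sum_ih_i$, so that
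$p_j(v)-p_j(v')=j\int x^{j-1}h(x)\,dx$ and $|h|\le R$ almost everywhere.

The function $\sum_{i\le R}h_i$ is integer valued, has compact support in $[0,\infty)$, and has
total variation at most $2R$. It therefore has at most $R$ runs of constant sign, ignoring zeros.
The same is true of $\sum_{i>R}h_i$ on $(-\infty,0]$. Let $g(x)=h(x)1\{|x|>1\}$. Up to a null set,
$g$ is carried by $r\le2R$ disjoint intervals outside $[-1,1]$, on each of which it does not
change sign and is not almost everywhere zero.

Choose a nonzero polynomial $q$ of degree at most $r$ such that $qg$ integrates to zero over each
of these intervals. It must have a root $x_i$ in each of them. We may thus take
$q(x)=\prod_{i\le r}(1-x/x_i)$, which has constant term one and coefficients bounded by $2^{2R}$.
The hypothesis gives $\int x^lg=O(1)$ for $1\le l\le2R$. From $\int qg=0$ we conclude that
$\int g=O(1)$, and hence $\int h=O(1)$.
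\end{proof}

The next lemma describes how a fixed effect changes traces. Its remainder is bounded however
strong the factors are.

\begin{lemma}\label{lem:krylov}
There is $\epsilon_R>0$ with the following property. Let $W$ be symmetric, and let $F$ be a frame
with $2R$ columns such that
\begin{align}\label{admissible}
 \max_{1\le l\le k}\|F'W^lF-\mu_lI\|<\epsilon_R .
\end{align}
For every $\gamma\in\mathcal S$ and $|t|\le3$ there is $v\in\mathcal S$ such that
\[
 \tr\big(W+tI+F\diag(\gamma)F'\big)^j=\tr(W+tI)^j+p_j(v)+O(1),\qquad j=1,\dots,k .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the column space of $\Psi=(F,WF,\dots,W^RF)$, and let $J$ be the compression
of $W$ to $\mathcal V$. The Hankel matrix $(\mu_{i+l})_{0\le i,l\le R}$ is positive definite. For
$\epsilon_R$ small, \eqref{admissible} therefore bounds the smallest eigenvalue of $\Psi'\Psi$
away from zero. It also bounds $\|\Psi'W\Psi\|$. Hence $\|J\|=O(1)$.

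For $l\le R$ we have $J^lF=W^lF$, so $F'J^lF=F'W^lF$ for $l\le2R$. Let $B=F\diag(\gamma)F'$. The
difference $\tr(W+tI+B)^j-\tr(W+tI)^j$ depends on $W$ only through $F'W^lF$ for $l\le j-1\le2R$.
It thus equals $\tr(J+tI+B)^j-\tr(J+tI)^j$, with traces taken on $\mathcal V$.

The dimension of $\mathcal V$ is $2R(R+1)$, so $\tr(J+tI)^j=O(1)$. By Weyl's inequality, the
ordered eigenvalues of $J+tI+B$ are within $O(1)$ of those of $B$ on $\mathcal V$. Among the
latter, the top $R$ are nonnegative, the bottom $R$ are nonpositive and the rest are zero. Let $v$
list $\max\{\lambda,0\}$ for the top $R$ eigenvalues $\lambda$ of $J+tI+B$, followed by
$\min\{\lambda,0\}$ for the bottom $R$. All eigenvalues omitted or replaced by zero are $O(1)$,
which proves the claim.
\end{proof}

\subsubsection{Completion of the proof}

\emph{Reduction.} Let $s=\sqrt N/(2L)$, and let $n$ be the number of singular values of $X$ that
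are at least $s$. Since $\|X\|_*\le Ts+\sqrt n\|X\|_F$, Assumption~\ref{ass:X}(i) gives
$n\ge T/(4L^4)$. Let $Q_n$ and $V_n$ hold the corresponding left and right singular vectors, and
let $D=\diag(s/s_j(X))_{j\le n}$. Simulate an independent $n\times n$ matrix $G$ of i.i.d.\
standard normals, and form
\[
 Z=\sqrt{2/n}\,\sym\big\{DQ_n'YV_n+(I-D^2)^{1/2}G\big\}=\frac\delta nI+F\diag(\gamma)F'+W .
\]
Here $\delta=s\sqrt{2n}\,\beta$, and $W$ has the moments of an $n\times n$ GOE matrix up to order
$2k$. As in Lemma~\ref{lem:trim}, the contribution of $\Gamma$ has at most $R$ eigenvalues of each
sign. It can thus be written with a non-random $n\times2R$ frame $F$ and $\gamma\in\mathcal S$.

\emph{The estimator.} A candidate $(\tilde\delta,\tilde F,\tilde\gamma)$, with $\tilde F$ a frame
and $\tilde\gamma\in\mathcal S$, has residual
$\tilde W=Z-\tilde\delta I/n-\tilde F\diag(\tilde\gamma)\tilde F'$. Call it admissible if
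$(\tilde W,\tilde F)$ satisfies \eqref{admissible}, and define its loss as
$\max_{j\le k}|\tr\tilde W^j-n\mu_j|$. Select an admissible candidate whose loss is within one of
the infimum over admissible candidates. Admissibility is an open condition and the loss is
continuous, so a measurable selection can be made from a countable dense set. Put
$\tilde\beta=\tilde\delta/(s\sqrt{2n})$, or $\tilde\beta=0$ if no candidate is admissible.

Both $(\tr W^j-n\mu_j)^2$ and $\|F'W^jF-\mu_jI\|_F^2$ are polynomials of degree at most $2k$ in
$W$ when $j\le k$. By (F1), (F3) and the orthogonal invariance of the GOE, their expectations are
$O(1)$ and $O(1/n)$. So the true triple is admissible wpa1, and its loss is $O_P(1)$. Let $K$ be
one plus that loss. We work on the event that the true triple is admissible and $K\le n$. Both the
true and the selected candidate then have loss at most $K$.

\emph{The error.} Let $t=(\tilde\delta-\delta)/n$. The matrix $W-\tilde W$ acts as $tI$ on the
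orthogonal complement of the columns of $F$ and $\tilde F$. Hence
$|t|\sqrt{n-4R}\le\|W\|_F+\|\tilde W\|_F\le2\sqrt{2n}$, and $|t|\le3$ for large $n$. Apply
Lemma~\ref{lem:krylov} to each side of
\[
 W+F\diag(\gamma)F'=\tilde W+tI+\tilde F\diag(\tilde\gamma)\tilde F' .
\]
This gives $v,v'\in\mathcal S$ with
\[
 p_j(v)-p_j(v')=\tr(\tilde W+tI)^j-\tr W^j+O(1),\qquad j=1,\dots,k .
\]
For $j=1$, the right side is $nt+O(K)$. For $2\le j\le k$, the binomial theorem and the bounds on
the losses show that it is $O(K+n|t|)$. Since $K\ge1$, Lemma~\ref{lem:rigid} applies with $b$
equal to a constant multiple of $(K+n|t|)^{1/2}$. We obtain
\[
 n|t|\le C_RK+C_R(K+n|t|)^{1/2},
\]
and so $|\tilde\delta-\delta|=n|t|=O(K)=O_P(1)$. As $s\sqrt{2n}$ is at least a constant multiple
of $\sqrt{NT}$, we have $\tilde\beta-\beta=O_P(1/\sqrt{NT})$.

To remove the dependence on the simulated matrix $G$, let $\hat\beta$ be the lower median of
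$\tilde\beta$ given $Y$. Then $\pr(|\hat\beta-\beta|>x)\le2\,\pr(|\tilde\beta-\beta|>x)$ for every
$x$, which completes the proof. \qed

\end{document}
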